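\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\begin{document}
\title[Loss and return of the Langevin scaling limit]{Loss and return of the Langevin scaling limit for a family of Metropolis-Hastings processes in high dimension}
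\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A target density on $\R^d$ and a Gaussian proposal of variance $\e$ determine two Metropolis-Hastings generators: the classical $M_1$, defined by a minimum, and $M_2$, defined by a maximum. In fixed dimension, all their convex combinations have the same Langevin limit as $\e\to0$. We ask for which step sizes this limit holds uniformly in the dimension. For every combination other than $M_1$, the answer consists of exactly two separated ranges, $\e\ll d^{-1}$ and $d^{-1/2}\ll\e\ll1$. We assume Hessian and thin-shell bounds on the target, but no product structure. The second range covers every isotropic log-concave target with a smooth potential. Between the two ranges the Langevin limit fails, already for Gaussian targets and under every rescaling of time. At $\e\asymp d^{-1/2}$ we identify the limit of the squared norm for the Gaussian target, which is governed by a diffusion on a circle. For $\e$ of order one, $M_2$ becomes the proximal sampler.
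\end{abstract}
\maketitle

\section{Introduction}

The Metropolis-Hastings (MH) process and the Langevin diffusion are linked by a theorem of Gelfand and Mitter \cite{GM}: the first converges to the second when the variance $\e$ of a Gaussian proposal vanishes. Replacing the minimum in the classical generator $M_1$ by a maximum gives the second MH generator $M_2$ \cite{C20}. Choi \cite{C19} proved that $M_2$ and all combinations $\alpha M_1+(1-\alpha)M_2$ have the same Langevin limit, and Livingstone, Vasdekis and Zanella \cite{LVZ} obtained this limit for locally-balanced jump processes. These results keep the dimension $d$ fixed. For $M_1$, the theory of optimal scaling \cite{RGG,MPS,ZBK} and spectral gap bounds \cite{ALPW} show that $\e$ should not exceed order $1/d$ on regular targets, since larger proposals are rejected. High-dimensional limits are also known for Metropolis-corrected chains with locally-balanced proposals \cite{GMZ}. A study of $M_2$ in the Curie-Weiss model is announced in \cite{C19}, but we know of no limit theorem for $M_2$ on $\R^d$ with $d\to\infty$.

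The process $M_2$ never rejects, and in stationarity it jumps at mean rate at most $2$. It is therefore natural to ask \emph{for which step sizes its Langevin limit holds uniformly in the dimension}. One might expect a single threshold. Theorem \ref{thm:main} shows that there are two. The limit holds for $\e\ll d^{-1}$, is lost for $d^{-1}\lesssim\e\lesssim d^{-1/2}$, and returns, at twice the speed, for $d^{-1/2}\ll\e\ll1$. The convergence is uniform over bounded Lipschitz functions of all $d$ coordinates, and $\e$ may vanish arbitrarily slowly. Theorem \ref{thm:circle} describes what replaces the Langevin limit for a Gaussian target. The return is explained by the proximal sampler of \cite{LST,CCSW}, which emerges from $M_2$ in high dimension. Our proofs compare Dirichlet forms, in the spirit of Mosco \cite{M} and of its use for optimal scaling in \cite{ZBK}. The main new step is the construction of a test function, one spherical shell at a time, which reaches the exact threshold $d^{-1/2}$.

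Section \ref{sec:prelim} introduces the generators and a basic inequality for their Dirichlet forms. Section \ref{sec:main} contains the statements of our results, and Section \ref{sec:proof} their proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metropolis-Hastings generators and their Dirichlet forms}

Throughout, $\mu=e^{-U}$ is a probability density on $\R^d$ with $U$ smooth, $\e\in(0,1]$, and $\phi_\e$ is the density of $N(0,\e I_d)$. As is usual in optimal scaling, a proposal moves all coordinates at once, whereas in \cite{C19} it moves one.

\begin{definition}[The MH generators]
For $\alpha\in[0,1]$ and bounded $v$, set
\begin{align*}
m_\alpha(x,y)&:=\alpha\min\{\mu(x),\mu(y)\}+(1-\alpha)\max\{\mu(x),\mu(y)\},\\
G^\e_\alpha v(x)&:=\int (v(y)-v(x))\frac{m_\alpha(x,y)}{\mu(x)}\phi_\e(y-x)\,dy .
\end{align*}
The first and second MH generators are $M_1^\e:=G_1^\e$ and $M_2^\e:=G_0^\e$. Thus $G_\alpha^\e=\alpha M_1^\e+(1-\alpha)M_2^\e$.
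\end{definition}

The total jump rate is at most $1+(\mu*\phi_\e)/\mu$. It may be unbounded, but its $\mu$-mean is at most $2$, and the jump process $X^\e$ generated by $G^\e_\alpha$ is non-explosive and $\mu$-reversible \cite[Theorems 2.1 and 2.2]{LVZ}. We start it from $\mu$ and call its semigroup $T_t$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $X\sim\mu$ and $Z\sim\phi_\e$ be independent, and let $Y:=X+Z$. We use two quadratic forms, together with their bilinear versions:
\[
\cE_\alpha(v):=\frac1{2\e}\iint(v(y)-v(x))^2m_\alpha(x,y)\phi_\e(y-x)\,dx\,dy,\qquad
D(v):=\frac1\e\E(v(Y)-v(X))^2 .
\]
The first is the Dirichlet form of $G_\alpha^\e/\e$. The second is obtained from it by putting $\mu(x)+\mu(y)$ in place of $m_\alpha$. Let $a:=\iint m_1(x,y)\phi_\e(y-x)\,dx\,dy$ be the mean acceptance probability of $M_1^\e$. We have
\begin{equation}\label{eq:m}
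\begin{aligned}
m_\alpha(x,y)&=(1-\alpha)(\mu(x)+\mu(y))+(2\alpha-1)m_1(x,y)\\
&=\tfrac12(\mu(x)+\mu(y))+(\tfrac12-\alpha)|\mu(x)-\mu(y)| .
\end{aligned}
\end{equation}
The definition of $m_\alpha$ and the first line of \eqref{eq:m} give
\begin{equation}\label{eq:compare}
\tfrac{1-\alpha}{2}D\le\cE_\alpha\le D,\qquad
|\cE_\alpha(v)-(1-\alpha)D(v)|\le \frac{2a}{\e}\|v\|_\infty^2 .
\end{equation}

\subsection{Forward and backward steps}

Define the Markov operators
\[
Qv(x):=\E v(x+Z),\qquad Kv(y):=\E(v(X)\mid Y=y).
\]
The $\mu$-reversible kernel $QK$ is the proximal sampler \cite{LST}. Write $C_P$ for the Poincar\'e constant of $\mu$, the best constant in $\Var_\mu h\le C_P\|\nabla h\|^2$. The following inequality is a first sign that $M_2$ can tolerate large steps.

\begin{proposition}\label{prop:lower}
For bounded measurable $v$,
\begin{equation}\label{eq:lower}
D(v)\ge\|\nabla Qv\|^2+\e^{-1}\|v-Qv\|^2 .
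\end{equation}
In particular, the spectral gap satisfies $\gap(M_2^\e)\ge \e/(2(C_P+\e))$ in every dimension.
\end{proposition}

\begin{proof}
We have $\E(v(x+Z)-v(x))^2=\Var v(x+Z)+(Qv(x)-v(x))^2$ and $\nabla Qv(x)=\e^{-1}\E(Zv(x+Z))$. Bessel's inequality for the centred orthonormal variables $Z_i/\sqrt\e$ gives $\Var v(x+Z)\ge\e|\nabla Qv(x)|^2$, which proves \eqref{eq:lower}. Consequently
\[
\Var_\mu v\le\big(\|v-Qv\|+\sqrt{C_P}\|\nabla Qv\|\big)^2\le(\e+C_P)D(v)\le2(\e+C_P)\cE_0(v).\qedhere
\]
\end{proof}

The variance bound just used is the Gaussian Cram\'er-Rao inequality. The corresponding gap bound for the proximal sampler is due to \cite{CCSW}, and dimension-free comparisons between $K$ and the Langevin generator appear in \cite{KP,KL22}.

\section{Main results: the two ranges of the Langevin limit}\label{sec:main}

We now take a target $\mu=\mu_d$ and a step size $\e=\e_d$ in each dimension. Limits are as $d\to\infty$, possibly along a subsequence.

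\begin{assumption}\label{ass}
We refer to the following conditions, where $L,B\ge1$ do not depend on $d$.
\begin{itemize}
\item[(A1)] $\nabla^2U\succeq-LI_d$.
\item[(A2)] $\nabla^2U\preceq LI_d$.
\item[(A3)] $\E|X|^2\le Bd$ and $\Var|X|^2\le Bd$.
\end{itemize}
\end{assumption}

Condition (A3) holds for products of a fixed density with a finite fourth moment, and for centred targets with bounded $C_P$. It also holds for all isotropic log-concave targets, because Klartag and Lehec \cite[Theorem 1.1]{KL25} proved that these satisfy $\Var|X|^2\le Cd$ with $C$ universal.

Let $P_t$ be the semigroup of the stationary Langevin diffusion
\[
dX^0(t)=-\tfrac12\nabla U(X^0(t))\,dt+dW(t),
\]
and let $\cF:=\{f:\R^d\to[-1,1];\ \Lip f\le1\}$. We say that the \emph{Langevin limit holds on the time scale $\tau_d$} if
\begin{equation}\label{eq:limit}
\sup_{f\in\cF}\|T_{t\tau_d}f-P_tf\|\to0\qquad\text{for every }t>0 .
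\end{equation}

\begin{theorem}[Loss and return of the Langevin limit]\label{thm:main}
Fix $\alpha\in[0,1)$ and let $\e\to0$.
\begin{itemize}
\item[(a)] If \textup{(A1)} and \textup{(A2)} hold and $\e d\to0$, the Langevin limit holds on the time scale $1/(c\e)$ with $c=1$.
\item[(b)] If \textup{(A1)} and \textup{(A3)} hold and $\e\sqrt d\to\infty$, the Langevin limit holds on the time scale $1/(c\e)$ with $c=2(1-\alpha)$.
\item[(c)] Suppose that, along a subsequence, $\e d$ is bounded away from $0$ and $\e\sqrt d$ is bounded. Then there is $k\in\mathbb N$ such that, for $\mu_d=N(0,k^{-2}I_d)$, the Langevin limit holds on no time scale. If $\e d$ is unbounded along that subsequence, one can take $k=1$.
\end{itemize}
Hence the Langevin limit holds, on some time scale, for every sequence of targets satisfying \textup{(A1)--(A3)} if and only if
\[
\min\{\e d,\ (\e\sqrt d)^{-1}\}\to0 .
\]
\end{theorem}

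\begin{rk}
In case (b), $M_1^\e$ is frozen: by \eqref{eq:shell} below, its expected number of jumps up to time $t/\e$ tends to $0$. So the members of the family share one clock in the first range, while in the second their speeds fill the interval $[0,2]$.
\end{rk}

\begin{corollary}\label{cor}
In cases \textup{(a)} and \textup{(b)}, for any fixed $0\le t_1<\dots<t_n$,
\[
\sup_{f_1,\dots,f_n\in\cF}\Big|\E\prod_{i}f_i(X^\e(t_i/\e))-\E\prod_if_i(X^0(ct_i))\Big|\to0 .
\]
If the targets also satisfy a log-Sobolev inequality with a constant independent of $d$, then $T_{t/\e}-P_{ct}\to0$ in operator norm on $L^2(\mu)$. In particular, whenever $L^{-1}I_d\preceq\nabla^2U\preceq LI_d$,
\[
\gap(M_2^\e)\sim\frac{\e}{2C_P}\quad\text{for }\e\ll d^{-1},\qquad
\gap(M_2^\e)\sim\frac{\e}{C_P}\quad\text{for }d^{-1/2}\ll\e\ll1 .
\]
\end{corollary}

We next describe what happens between the two ranges when $\mu=N(0,I_d)$. The relevant observable is
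\[
\xi(x):=\frac{|x|^2-d}{\sqrt{2d}} .
\]
A proposal increases $\xi$ by $s_d:=\e\sqrt{d/2}$, up to an error of order $\sqrt\e$. This suggests that only $\xi$ modulo $s_d$ can evolve on the diffusive time scale.

Let $\gamma$ be the standard normal density on $\R$. For $s>0$, let $\theta(r):=\sum_{j\in\Z}\gamma(r+js)$, and let $\Theta$ be the stationary diffusion on the circle $\R/s\Z$ with generator
\[
v\mapsto2(1-\alpha)\Big(v''+\frac{\theta'}{\theta}v'\Big).
\]
Given $\Theta$, let the variables $\Xi(t)$ at distinct times be independent, with
\[
\PP(\Xi(t)=r\mid\Theta)=\gamma(r)/\theta(r),\qquad r\in\Theta(t)+s\Z .
\]
For $s=0$, let the $\Xi(t)$ be independent standard normal variables.

\begin{theorem}[The intermediate range]\label{thm:circle}
Fix $\alpha\in[0,1)$ and let $\mu=N(0,I_d)$. If $\e d\to\infty$ and $s_d\to s\in[0,\infty)$, then the finite-dimensional distributions of $\xi(X^\e(\cdot/\e))$ converge to those of $\Xi$.
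\end{theorem}

Our last result covers steps of order one.

\begin{proposition}[The proximal sampler as a limit]\label{prop:prox}
If \textup{(A3)} holds and $\e\sqrt d\to\infty$, then for all $\alpha\in[0,1]$ and $t>0$,
\[
\sup_{\|f\|_\infty\le1}\big\|T_tf-e^{t(1-\alpha)(QK-I)}f\big\|\to0 .
\]
\end{proposition}

Informally, when $\e\gg d^{-1/2}$ a proposal leaves the thin shell that carries $\mu$. The process then returns almost at once by a $K$-step, and the large displacements of the two jumps cancel.

\begin{rk}
Our results concern stationary processes, and we do not claim convergence in the Skorohod topology. They count jumps rather than arithmetic operations, as we do not address the cost of simulating a jump of $M_2^\e$.
\end{rk}

\section{Proofs of main results}\label{sec:proof}

We work with resolvents. Given $\lambda>0$, the resolvent of a reversible semigroup $S_t$ with Dirichlet form $\cE$ will mean the Markov operator $R=\lambda\int_0^\infty e^{-\lambda t}S_t\,dt$. For $v$ in the domain of $\cE$, the function $w=Rf$ satisfies
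\begin{equation}\label{eq:euler}
\lambda\langle w-f,v\rangle+\cE(w,v)=0 .
\end{equation}
Thus $w$ minimizes $I(v):=\lambda\|v-f\|^2+\cE(v)$, and
\begin{equation}\label{eq:excess}
I(v)-I(w)=\lambda\|v-w\|^2+\cE(v-w).
\end{equation}
For our jump processes every bounded measurable $v$ is allowed, since the mean jump rate is finite. Finally, $R$ is self-adjoint with spectrum in $[0,1]$, and for $t>0$,
\begin{equation}\label{eq:psi}
S_t=\psi_t(R),\qquad\psi_t(z):=e^{\lambda t(1-1/z)},\quad\psi_t(0):=0 .
\end{equation}
The function $\psi_t$ is continuous on $[0,1]$, so it is a uniform limit of polynomials.

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}\label{sub:ab}

Constants $C$ depend only on $\alpha$, $L$ and $B$. Take $\lambda=2L$, and let $R_\e$ and $R$ be the resolvents of $T_{t/\e}$ and $P_{ct}$. Under (A1), the Bakry-\'Emery gradient bound \cite[Section 3.2]{BGL} reads $\Lip P_tf\le e^{Lt/2}\Lip f$. Fix $f\in\cF$ and put $u:=Rf$. Since $c\le2$,
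\begin{equation}\label{eq:u}
|u|\le1,\qquad\Lip u\le2 .
\end{equation}
We measure the discrepancy between $\cE_\alpha$ and $\frac c2D$ by
\[
\Lambda(g):=\frac1{2\e}\iint(g(y)-g(x))^2\Big|m_\alpha(x,y)-\frac c2(\mu(x)+\mu(y))\Big|\phi_\e(y-x)\,dx\,dy .
\]
Call a measurable $g:\R^d\to[-1,1]$ a \emph{$\delta$-approximation} of $u$ if
\[
\|g-u\|\le\delta,\qquad D(g)\le\|\nabla u\|^2+\delta,\qquad\Lambda(g)\le\delta .
\]
The argument rests on three lemmas, proved in Sections \ref{s1}--\ref{s3}. The first reduces the problem to finding one test function.

\begin{lemma}\label{lem:crit}
If $u$ has a $\delta$-approximation, then $\|R_\e f-Rf\|^2\le C(\delta+\e)$.
\end{lemma}

The other two supply that function in each range.

\begin{lemma}\label{lem:small}
Assume \textup{(A1)}, \textup{(A2)}, $c=1$ and $\e d\le1$. Then $u$ is a $C(\e d)^{1/4}$-approximation of itself.
\end{lemma}

\begin{lemma}\label{lem:large}
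Assume \textup{(A1)}, \textup{(A3)}, $c=2(1-\alpha)$ and $d^{-1/2}\le\e\le1/(2L)$. Then $u$ has a $C(\e+(\e\sqrt d)^{-1})$-approximation.
\end{lemma}

The lemmas give $\sup_{f\in\cF}\|R_\e f-Rf\|\to0$ in both cases. By \eqref{eq:u}, $2^{-j}R^jf\in\cF$ for all $j$. The identity
\[
R_\e^n-R^n=\sum_{j=0}^{n-1}R_\e^{n-1-j}(R_\e-R)R^j
\]
then gives $\sup_{f\in\cF}\|p(R_\e)f-p(R)f\|\to0$ for every polynomial $p$. By \eqref{eq:psi} and the spectral theorem, $\sup_{f\in\cF}\|T_{t/\e}f-P_{ct}f\|\to0$. \qed

\subsubsection{Proof of Lemma \ref{lem:crit}}\label{s1}

Let $g$ be a $\delta$-approximation, and set
\[
I(v):=\lambda\|v-f\|^2+\tfrac c2\|\nabla v\|^2,\qquad I_\e(v):=\lambda\|v-f\|^2+\tfrac c2D(v).
\]
The minimizer of $I$ over $H^1(\mu)$ is $u$. As $\frac c2D$ is the Dirichlet form of $cG^\e_{1/2}/\e$, the minimizer $u_\e$ of $I_\e$ satisfies $|u_\e|\le1$. Put $h:=Qu_\e$. For functions $v_1,v_2$ bounded by $1$ we have $\big|\|v_1-f\|^2-\|v_2-f\|^2\big|\le4\|v_1-v_2\|$. Hence \eqref{eq:lower} gives
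\[
I_\e(u_\e)\ge I(h)+\frac c{2\e}\|u_\e-h\|^2-4\lambda\|u_\e-h\|\ge I(u)-\frac{8\lambda^2\e}{c}.
\]
On the other hand, $I_\e(g)\le I(u)+(4\lambda+1)\delta$. By \eqref{eq:excess},
\begin{equation}\label{eq:close}
\|g-u_\e\|^2+D(g-u_\e)\le C(\delta+\e).
\end{equation}
Let $v:=R_\e f-g$. Applying \eqref{eq:euler} to both $R_\e f$ and $u_\e$ yields
\[
\lambda\|v\|^2+\cE_\alpha(v)=\lambda\langle u_\e-g,v\rangle+\tfrac c2D(u_\e-g,v)+\big[\tfrac c2D(g,v)-\cE_\alpha(g,v)\big].
\]
The bracket is at most $\Lambda(g)^{1/2}\Lambda(v)^{1/2}$. Moreover $\Lambda\le D$, because $m_\alpha$ and $\frac c2(\mu(x)+\mu(y))$ both lie in $[0,\mu(x)+\mu(y)]$. By \eqref{eq:close}, the right side is therefore at most $C(\delta+\e)^{1/2}(\|v\|^2+D(v))^{1/2}$. Since $\cE_\alpha\ge\frac{1-\alpha}2D$, we obtain $\|v\|^2\le C(\delta+\e)$. As $\|g-u\|^2\le2\delta$, the lemma follows. \qed

\subsubsection{Proof of Lemma \ref{lem:small}}\label{s2}

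Integration by parts gives $\E|\nabla U(X)|^2=\E\Delta U(X)\le Ld$. Therefore
\[
\beta:=\iint|\mu(x)-\mu(y)|\phi_\e(y-x)\,dx\,dy\le\E|Z\cdot\nabla U(X)|\le\sqrt{L\e d},
\]
and the densities of $X$ and $Y$ are within $\beta$ in $L^1$. Write $u(Y)-u(X)=N+A$, where
\[
N:=u(Y)-Qu(X),\qquad A:=Qu(X)-u(X).
\]
These two variables are orthogonal. The Gaussian Poincar\'e and concentration inequalities, with \eqref{eq:u}, give
\[
\E N^2\le\e\,\E|\nabla u(Y)|^2\le\e(\|\nabla u\|^2+4\beta),\qquad\E N^4\le C\e^2 .
\]
In the sense of distributions, $\Delta u=\nabla U\cdot\nabla u+2\lambda(u-f)$. Hence $|\Delta u|\le2|\nabla U|+4\lambda$. For $Z_t\sim\phi_t$ independent of $X$ and $t\le\e$, we have $\E|\nabla U(X+Z_t)|^2\le2Ld+2L^2\e d$. Since $Qu-u=\frac12\int_0^\e\phi_t*\Delta u\,dt$, it follows that $\E A^2\le C\e^2d$. Thus
\[
D(u)\le\|\nabla u\|^2+4\beta+C\e d .
\]
Finally, $\omega:=(1-\mu(Y)/\mu(X))_+$ lies in $[0,1]$ and has mean $\beta/2$. By the second line of \eqref{eq:m}, symmetry and Cauchy-Schwarz,
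\[
\Lambda(u)\le\frac1{2\e}\E\big((N+A)^2\omega\big)\le\frac1\e\big((\E N^4\,\E\omega)^{1/2}+\E A^2\big)\le C(\sqrt\beta+\e d).
\]
All the errors are $O((\e d)^{1/4})$. \qed

\subsubsection{Proof of Lemma \ref{lem:large}}\label{s3}

\emph{The shells.} Put $b:=1/(\e^2d)$ and
\[
\rho(x):=\frac{|x|^2-\E|X|^2}{\e d},\qquad
\eta:=\rho(Y)-\rho(X)-1=\frac{2X\cdot Z+|Z|^2-\e d}{\e d}.
\]
Then $\E\eta^2=(4\e\E|X|^2+2\e^2d)/(\e d)^2$. Since $m_1$ is symmetric and $m_1(x,y)\le\mu(x)$, we also have $a\le2\PP(|Y|\le|X|)$. So (A3) alone implies
\begin{equation}\label{eq:shell}
\E\rho(X)^2\le Bb,\qquad\E\eta^2\le C\e b,\qquad a\le2\PP(\eta\le-1)\le C\e b .
\end{equation}
Thus $\mu$ concentrates on the shell $\rho\approx0$, and a proposal moves from the shell $\rho\approx j$ to the shell $\rho\approx j+1$. The other shells cannot be discarded, because their mass may be much larger than $\e$. We assign a function $h_j$ to each of them.

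\emph{The test function.} Let $\kappa:=(1-\e L)^{-1}\le1+2\e L$. By (A1), the conditional law of $X$ given $Y=y$ has a potential with Hessian at least $(\kappa\e)^{-1}I_d$. It therefore has Poincar\'e constant at most $\kappa\e$ \cite[Section 4.8]{BGL}:
\begin{equation}\label{eq:BL}
\Var(v(X)\mid Y)\le\kappa\e\,\E(|\nabla v(X)|^2\mid Y).
\end{equation}
We have $\nabla Kv(y)=\e^{-1}\Cov(v(X),X\mid Y=y)$. Applying Cauchy-Schwarz, and then \eqref{eq:BL} to $v$ and to linear functions, gives $\Lip Kv\le\kappa\Lip v$. Clearly $\Lip Qv\le\Lip v$. Let $J:=\lceil1/\e\rceil$ and
\[
h_j:=K^ju,\qquad h_{-j}:=Q^ju,\qquad0\le j\le J .
\]
All these functions satisfy $|h_j|\le1$ and $\Lip h_j\le2\kappa^J\le2e^{4L}$.

Let $\chi(r):=\min\{1,(2-4|r|)_+\}$. At each $r$, at most one of the integer translates $\chi(r-j)$ is nonzero. Moreover,
\begin{equation}\label{eq:chi}
r\mapsto\sum_jz_j\chi(r-j)\quad\text{is Lipschitz with constant }4\sup_j|z_j| .
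\end{equation}
Define
\[
g(x):=\sum_{|j|\le J}\chi(\rho(x)-j)\,h_j(x).
\]
Then $|g|\le1$, and $g=u$ on $\{|\rho|\le1/4\}$, so $\|g-u\|^2\le Cb$. By the first line of \eqref{eq:m} and \eqref{eq:shell}, $\Lambda(g)\le2a/\e\le Cb$.

\emph{The energy.} Put $\zeta_j:=h_{j+1}(Y)-h_j(X)$ and write
\[
g(Y)-g(X)=\chi(\rho(X))\zeta_0+V_-+V_++V,
\]
where
\[
V_-:=\sum_{j=-J}^{-1}\chi(\rho(X)-j)\zeta_j,\qquad V_+:=\sum_{j=1}^{J-1}\chi(\rho(Y)-1-j)\zeta_j .
\]
To bound the remainder $V$, first replace $\rho(Y)$ by $\rho(X)+1$ in the cutoffs defining $g(Y)$. By \eqref{eq:chi}, this costs at most $4|\eta|$. Subtracting $g(X)$ leaves $\sum_{j=-J}^{J-1}\chi(\rho(X)-j)\zeta_j$ and two end terms, which vanish unless $|\rho(X)|\ge J-1/2$. Now replace $\rho(X)$ by $\rho(Y)-1$ in the terms with $1\le j\le J-1$, at a cost of at most $8|\eta|$. Hence
\[
|V|\le12|\eta|+\mathbf 1\{|\rho(X)|\ge1/(2\e)\},\qquad\E V^2\le C\e b .
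\]

For $j<0$ we have $h_j=Qh_{j+1}$, so $\E(\zeta_j^2\mid X)\le4\e$ by the Gaussian Poincar\'e inequality. The cutoffs in $V_-$ are functions of $X$, and at most one is nonzero. Therefore
\[
\E V_-^2\le4\e\,\PP(\rho(X)\le-1/2)\le C\e b .
\]
For $j\ge0$ we have $h_{j+1}=Kh_j$, so $\E(\zeta_j^2\mid Y)\le C\e$ by \eqref{eq:BL}. The cutoffs in $V_+$ are functions of $Y$. Therefore
\[
\E V_+^2\le C\e\,\PP(\rho(X)+\eta\ge1/2)\le C\e b .
\]
Finally, \eqref{eq:BL} gives $\E\zeta_0^2\le\kappa\e\|\nabla u\|^2$. By the triangle inequality, $D(g)^{1/2}\le\sqrt\kappa\|\nabla u\|+C\sqrt b$. As $b\le1$ and $\|\nabla u\|\le2$, we conclude that $D(g)\le\|\nabla u\|^2+C(\e+\sqrt b)$. \qed

\subsection{Proof of Theorem \ref{thm:circle}}

Let $\gamma_d$ be the law of $\xi(X)$. By Stirling's formula its density converges to $\gamma$ locally uniformly, and hence in $L^1$. By rotation invariance, $T_t$ and $Q$ preserve functions of $\xi$. We identify $v\circ\xi$ with $v$, extended by zero outside the range of $\xi$.

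Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the $s$-periodic functions, or onto the constants if $s=0$. For $s>0$,
\[
\Pi f(r)=\theta(r)^{-1}\sum_jf(r+js)\gamma(r+js).
\]
Let $S_t$ be the semigroup of $\Theta$, or the identity if $s=0$. Take $\lambda=1$, let $R_\e$ be the resolvent of $T_{t/\e}$, and put $R:=\int_0^\infty e^{-t}S_t\Pi\,dt$. Fix a measurable $f:\R\to[-1,1]$. In the first three steps we show that $w_d:=R_\e f\to Rf$ in $\gamma$-measure.

\emph{Step 1: compactness.} Comparing $w_d$ with the zero function in \eqref{eq:excess} gives $\cE_\alpha(w_d)\le1$, so $D(w_d)\le C$. Let $h_d:=Qw_d$. Since $|\nabla\xi|^2=2(1+\xi\sqrt{2/d})$, inequality \eqref{eq:lower} gives
\[
\int(w_d-h_d)^2\,d\gamma_d\le C\e,\qquad2\int(1+r\sqrt{2/d})\,h_d'(r)^2\,\gamma_d(dr)\le D(w_d).
\]
Every subsequence therefore has a further subsequence along which $h_d$ converges to a continuous function $w$, locally uniformly and weakly in $H^1_{\rm loc}$. Along it, $w_d\to w$ in $\gamma$-measure and
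\begin{equation}\label{eq:liminf}
2\int(w')^2\,d\gamma\le\liminf D(w_d).
\end{equation}
It suffices to show that $w=Rf$.

\emph{Step 2: periodicity.} If $s>0$, take $p=s$ and $n=1$. If $s=0$, take any $p>0$ and $n=\lceil p/s_d\rceil$. In both cases $ns_d\to p$ and
\[
n\sqrt\e=ns_d\sqrt{2/(\e d)}\to0 .
\]
Let $X_k:=X+Z_1+\dots+Z_k$, where the $Z_i$ are independent copies of $Z$, and let $\xi_k:=\xi(X_k)$. The martingale $\xi_k-\xi_0-ks_d$ has variance $2n\e+n^2\e^2\to0$ at $k=n$. Hence $\xi_n-\xi_0\to p$ in probability. By Doob's inequality, the events $\Omega_A:=\{\max_{k\le n}|\xi_k|\le A\}$ satisfy $\lim_{A\to\infty}\limsup_d\PP(\Omega_A^c)=0$.

For $k\le n$, on the set $\{\xi\le A\}$, the density of $X_k$ with respect to $\mu$ is
\[
(1+k\e)^{-d/2}\exp\Big(\frac{k\e|x|^2}{2(1+k\e)}\Big)\le e^{Aks_d}\le C_A,
\]
where we used $\log(1+t)\ge t/(1+t)$. Summing over the $n$ increments gives
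\[
\E\big(|w_d(\xi_n)-w_d(\xi_0)|;\Omega_A\big)\le C_A\,n\sqrt{\e D(w_d)}\to0 .
\]
The same density bound allows us to replace $w_d$ by $w$ on the left. Letting $d\to\infty$ and then $A\to\infty$, we get $\int|w(r+p)-w(r)|\,\gamma(dr)=0$. So $w$ is $p$-periodic.

If $s=0$, then $p$ was arbitrary and $w$ is constant. Since $R_\e$ preserves means, $w=\int f\,d\gamma=Rf$.

\emph{Step 3: identification for $s>0$.} In the notation of Section \ref{s3}, $\rho=\xi/s_d$. Gaussian moment bounds give $\E\eta^4\le C(\e d)^{-2}=O(\e^2)$. Hence $a\le2\PP(\eta\le-1)=O(\e^2)$. By \eqref{eq:compare}, $\cE_\alpha=(1-\alpha)D+o(1)$ on uniformly bounded functions.

Let $v$ be smooth and $s$-periodic, and put $v_d(r):=v(sr/s_d)$. By periodicity,
\[
v_d(\xi(Y))-v_d(\xi(X))=v(s\rho(X)+s\eta)-v(s\rho(X))=v'(s\rho(X))\,s\eta+O(\eta^2).
\]
As $\E(s_d^2\eta^2\mid X)=\e(2|X|^2/d+\e)$, we obtain $D(v_d)\to2\int(v')^2\,d\gamma$. Compare the minimizer $w_d$ with $v_d$ and use \eqref{eq:liminf}. This gives $I(w)\le I(v)$, where for $s$-periodic $v$,
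\begin{align*}
I(v)&:=\int\big[(v-f)^2+2(1-\alpha)(v')^2\big]d\gamma\\
&=\int_0^s\big[(v-\Pi f)^2+2(1-\alpha)(v')^2\big]\theta\,dr+\int(f-\Pi f)^2d\gamma .
\end{align*}
Smooth functions are dense in $H^1(\R/s\Z)$, and the unique minimizer of $I$ on that space is $Rf$. Hence $w=Rf$.

\emph{Step 4: conclusion.} Let $f_d\to f$ in $\gamma$-measure, with $f_d$ uniformly bounded. Since $R_\e$ contracts both $L^2(\gamma_d)$ and $L^\infty$, and $\gamma_d\to\gamma$ in total variation, we have $R_\e f_d\to Rf$ in the same sense. Iterating gives this convergence for all polynomials in $R_\e$. Because $\psi_t(0)=0$, we have $\psi_t(R)=S_t\Pi$. So \eqref{eq:psi} yields
\begin{equation}\label{eq:semi}
T_{t/\e}f_d\to S_t\Pi f\quad\text{in $\gamma$-measure, for every }t>0 .
\end{equation}
Note that $\Pi(fv)=v\Pi f$ when $v=\Pi v$. For $s>0$, bounded $f_i$ and $t_1<\dots<t_n$, the Markov property and \eqref{eq:semi} now give
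\[
\E\prod_if_i\big(\xi(X^\e(t_i/\e))\big)\to\E\prod_i(\Pi f_i)(\Theta(t_i))=\E\prod_if_i(\Xi(t_i)).
\]
For $s=0$ the limit is $\prod_i\int f_i\,d\gamma$, as required. \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

For the standard Gaussian target, define
\[
\err(d,\e):=\inf_{\tau>0}\sup_{f\in\cF}\|T_\tau f-P_1f\| .
\]
We claim that $\err(d,\e)$ cannot tend to $0$ along a sequence with $\e d\to\infty$ and $\e\sqrt d$ bounded.

Suppose that it does. Choose times $\tau=t_d/\e$ at which the supremum tends to $0$, and pass to a subsequence with $s_d\to s$. For $f(x)=\sin x_1$,
\[
\langle f,f-T_{t_d/\e}f\rangle\le t_d\,\cE_\alpha(f)\le t_dD(f)\le t_d,
\]
while $\langle f,f-P_1f\rangle$ is positive and independent of $d$. So $t_d\ge t_0$ for some $t_0>0$ and all large $d$.

Next choose a nonzero $F\in C_c^\infty(\R)$ with $\Pi F=0$. For example, take $F=(H-H(\cdot+p))/\gamma$ with $0\ne H\in C_c^\infty(\R)$, where $p=s$ if $s>0$ and $p=1$ otherwise. After multiplying $F$ by a small constant, $f:=F\circ\xi$ belongs to $\cF$ for all $d$. By \eqref{eq:semi},
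\[
\|T_{t_d/\e}f\|\le\|T_{t_0/\e}f\|\to0 .
\]
However, $\|f\|^2\to\int F^2d\gamma>0$ and $\|\nabla f\|\le1$. Jensen's inequality for the spectral measure of $f$ gives
\[
\langle f,P_1f\rangle\ge\|f\|^2\exp\big(-\|\nabla f\|^2/(2\|f\|^2)\big),
\]
which is bounded away from $0$. This contradiction proves the claim.

Now restrict to the subsequence in (c). If $\e d$ is unbounded, the claim proves (c) with $k=1$. Otherwise, suppose that for every $k$ the Langevin limit holds for $N(0,k^{-2}I_d)$ on some time scale. The map $x\mapsto kx$ turns this target into $N(0,I_d)$, the step size into $k^2\e$, and the Langevin time $k^{-2}$ into $1$. It changes Lipschitz constants by the factor $k$. Hence $\err(d,k^2\e)\to0$ for each fixed $k$.

A diagonal argument gives $k_d\to\infty$ with $k_d\le d^{1/4}$ and $\err(d,k_d^2\e)\to0$. Here $k_d^2\e d\to\infty$, and $k_d^2\e\sqrt d\le\e d$ is bounded. This contradicts the claim and proves (c).

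The Gaussian targets in (c) satisfy (A1)--(A3), so the condition at the end of Theorem \ref{thm:main} is necessary. If that condition holds, split the dimensions according to which term attains the minimum, and apply (a) and (b) to the two parts. \qed

\subsection{Proof of Corollary \ref{cor}}

By the Markov property, both expectations are iterated integrals of the respective semigroups. Replace one semigroup by the other, one factor at a time, starting from the last time. At each replacement, the difference of the semigroups acts on a function $f_iP_{c(t_{i+1}-t_i)}(f_{i+1}\cdots)$, which lies in a fixed multiple of $\cF$. All remaining operators are contractions of $L^2(\mu)$. This proves the first assertion.

For the second, we use the notation of Section \ref{sub:ab}. Let $f$ be bounded with $\|f\|\le1$, and put $w:=R_\e f$. Then $\cE_\alpha(w)\le\lambda$, so \eqref{eq:compare} and \eqref{eq:lower} give $\|\nabla Qw\|\le C$ and $\|w-Qw\|\le C\sqrt\e$. Similarly $\|\nabla Rf\|\le C$. Since $\|h-P_{2r}h\|^2\le r\|\nabla h\|^2$, the operator $(I-P_{2r})(R_\e-R)$ has norm at most $C(\sqrt r+\sqrt\e)$. So does its adjoint $(R_\e-R)(I-P_{2r})$.

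It remains to treat $(R_\e-R)P_{2r}$ for fixed $r>0$. By hypercontractivity \cite[Section 5.2]{BGL}, there is $p>2$, independent of $d$, such that $\|P_rf\|_{L^p(\mu)}\le1$. The truncation $f_N$ of $P_rf$ at $\pm N$ thus satisfies $\|P_rf-f_N\|\le N^{1-p/2}$. Under (A1), the reverse Poincar\'e inequality \cite[Section 4.7]{BGL} gives $\Lip P_rf_N\le C(r,L)N$. So $P_rf_N$ lies in a fixed multiple of $\cF$, and
\[
\limsup_d\|R_\e-R\|_{L^2\to L^2}\le C\sqrt r+2N^{1-p/2}.
\]
Let $N\to\infty$ and then $r\to0$. By \eqref{eq:psi}, $T_{t/\e}-P_{ct}\to0$ in operator norm.

On functions of mean zero, the norms of $T_{1/\e}$ and $P_c$ are $e^{-\gap(G_\alpha^\e)/\e}$ and $e^{-c/(2C_P)}$. Suppose that $L^{-1}I_d\preceq\nabla^2U\preceq LI_d$. Then a uniform log-Sobolev inequality holds, and $L^{-1}\le C_P\le L$ by the Cram\'er-Rao and Bakry-\'Emery inequalities. Condition (A3) holds after centring, which does not change the gap. The asymptotics of the gap follow. \qed

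\subsection{Proof of Proposition \ref{prop:prox}}

Take $\lambda=1$ and $|f|\le1$. Let $u$ and $w$ be the images of $f$ under the resolvents of $e^{t(1-\alpha)(QK-I)}$ and $T_t$. They minimize, respectively,
\[
I(v):=\|v-f\|^2+(1-\alpha)\E(Kv(Y)-v(X))^2,\qquad I'(v):=\|v-f\|^2+\e\cE_\alpha(v).
\]
Conditional expectation minimizes the mean square error, so $\E(Kv(Y)-v(X))^2\le\e D(v)$. By \eqref{eq:compare},
\[
I'(w)\ge I(w)-2a\ge I(u)-2a .
\]
With $\rho$ and $b$ as in Section \ref{s3}, let $g:=u$ on $\{\rho\le1/2\}$ and $g:=Ku$ elsewhere. By \eqref{eq:shell}, outside an event of probability at most $Cb$ we have $g(X)=u(X)$ and $g(Y)=Ku(Y)$. Hence $\|g-u\|^2\le Cb$ and, using \eqref{eq:compare} again, $I'(g)\le I(u)+Cb$. Now \eqref{eq:excess} gives $\|g-w\|^2\le Cb$, so $\|w-u\|^2\le Cb\to0$ uniformly in $f$. Both resolvents preserve the unit ball of $L^\infty$, and the polynomial approximation of Section \ref{sub:ab} completes the proof. \qed

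\end{document}
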